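\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\def\Eb{{\mathbb E}} \def\Pb{{\mathbb P}} \def\Rb{{\mathbb R}} \def\Gb{{\mathbb G}}
\def\Bc{{\mathcal B}} \def\Ic{{\mathcal I}} \def\Ec{{\mathcal E}}
\def\1{{\mathbf 1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bf A second-moment proof of consistency for change-point\\
detection in variance-covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lin and Poignard (2026) on the consistency of the
Group Fused LASSO for a piecewise constant variance-covariance matrix. Each regime is cut
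into three non-random intervals. Wherever the estimator is constant on one of them, we
compare it with the path obtained by inserting the true matrix there. A variance bound and
one use of Markov's inequality then locate the change points and give the rate in every
regime. The proof needs no optimality conditions, no exponential inequality and no case
analysis, and it reaches a stronger conclusion from fewer assumptions. It also covers the
adaptive estimator when the floor in the weights is not too small. An example shows that
the adaptive statement fails without such a restriction.

\medskip
\noindent\textbf{Key words}: Covariance estimation, Group fused lasso, Second moments,
Strong mixing, Structural breaks.
\end{abstract}

\section{Introduction}

When the second moments of a time series jump at unknown dates, both the dates and the
variance-covariance matrices between them must be estimated. \citet{LP}, hereafter LP, do
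this with one convex criterion, which adds the Group Fused LASSO penalty of \citet{BV} to
a least squares loss. Their main consistency result is their Theorem 3.1. It states that,
when the number of change points is correctly estimated, the estimated dates are close to
the true ones and each matrix is estimated at an explicit rate. Our purpose is to prove
this theorem by elementary means.

The proof in LP belongs to a line of work that goes back to \citet{HL}. Theorems of the
same form were obtained for regression by \citet{QS}, and for precision matrices by
\citet{GR} and \citet{LPPT}. The method is to enumerate the possible positions of the
estimated change points relative to the true ones, and to apply the Karush--Kuhn--Tucker
conditions in each case. The intervals that arise have estimated endpoints, so the noise
must be bounded uniformly over all long intervals. LP draw this bound from the Bernstein
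inequality of \citet{MPR} for dependent sequences. They treat over- and underestimation of
the number of change points by two further proofs.

A second line of work uses more direct local arguments, and we borrow two ideas from it.
The first is to perturb a total variation estimator on a single interval; see
\citet[Section 2.2]{DK} and \citet{Zhang}. The second is that a fit which is constant
across a true change point must be poor on one side of it; see \citet{FMS}, \citet{LSRT}
and \citet{FR}. This idea also occurs, with random endpoints, within the cases of LP. The
fused LASSO results of this second line do not contain the theorem of LP. \citet{LSRT}
start from a global $\ell_2$ error rate, and the group bound of \citet{Zhang} assumes
independent Gaussian noise and a penalty that is not too small. LP allow dependent data
and arbitrarily small penalties, for which the estimator need not be $\ell_2$-consistent.

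Our observation is that the whole theorem, including the rates, can be read from three
intervals per regime, all fixed before the data are seen. There are only $O(\log T)$ such
intervals, and the signal condition of LP already contains a factor $\log(pT)$. Second
moments are therefore enough, and the uniform concentration bound can be dropped together
with the case analysis.

The paper makes three contributions. First, we prove Theorem 3.1 of LP from two lemmas of
a few lines each. Their Theorems 3.2 and 3.3 are obtained on the way. Second, the same
proof gives their adaptive Theorems 3.4--3.6 when the floor $a_T$ in the weights is at
least of the order of the rate $\alpha_{p,T}$ defined below, and a corrected version for
every other floor. Third, we show that their Theorems 3.4 and 3.5 do not hold for
arbitrary floors. Support recovery, the subject of their Theorem 3.7, is not studied here.

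Section~\ref{sec:framework} recalls the model and the estimators, and
Section~\ref{sec:asymptotic} states the results. The complete proof of the main theorem
consists of Appendices~\ref{app:lemmas} and~\ref{app:main}. The rest of
Appendix~\ref{app:proofs} concerns the adaptive estimator only.

\medskip
\noindent\textbf{\textit{Notation:}} For matrices, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $A\succ0$ means
that $A$ is symmetric positive definite. The identity matrix is $I_p$ and its columns are
$e_1,\ldots,e_p$. An interval $J$ is a non-empty set of consecutive dates, and $|J|$ is
its size. Limits are taken as $T\to\infty$.

\section{Framework}\label{sec:framework}

We observe centered random vectors $X_1,\ldots,X_T$ in $\Rb^p$ and put $Y_t=X_tX_t^\top$.
The dates $1=T_0^*<T_1^*<\cdots<T_{m^*}^*<T_{m^*+1}^*=T+1$ divide the sample into regimes
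$\Bc_j^*=\{T_{j-1}^*,\ldots,T_j^*-1\}$, and $\Eb[Y_t]=\Sigma_j^*$ for $t\in\Bc_j^*$. All
these objects, including $p$ and $m^*$, may depend on $T$.

Up to an additive term free of $\Theta$, both estimators of LP minimize a criterion
\begin{equation}\label{eq:crit}
\Gb(\Theta)=\frac1{2T}\sum_{t=1}^T\|Y_t-\Theta_t\|_F^2
+\sum_{t=1}^T\sum_{u\ne v}w_{uv,t}|\Theta_{uv,t}|
+\sum_{t=2}^Tw_t\|\Theta_t-\Theta_{t-1}\|_F
\end{equation}
over the paths $\Theta=(\Theta_1,\ldots,\Theta_T)$ with $\Theta_t\succ0$. They differ in
their weights.
\begin{itemize}
\item[(i)] The non-adaptive estimator $\widetilde\Theta$ has $w_{uv,t}=0$ and
$w_t=\lambda$.
\item[(ii)] The adaptive estimator $\widehat\Theta$ has, for exponents $\mu_1,\mu_2>0$ and
a positive non-random floor $a_T\to0$,
\begin{equation}\label{eq:weights}
w_{uv,t}=\lambda_1\max(|\widetilde\Theta_{uv,t}|,a_T)^{-\mu_1},\qquad
w_t=\lambda_2\max(\|\widetilde\Theta_t-\widetilde\Theta_{t-1}\|_F,a_T)^{-\mu_2}.
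\end{equation}
\end{itemize}
Here $\lambda,\lambda_1,\lambda_2\ge0$ are tuning parameters. As in LP, statements about an
estimator presuppose that the minimum is attained.

A change point of a path is a date $t\ge2$ with $\Theta_t\ne\Theta_{t-1}$. Those of
$\widetilde\Theta$ are $\widetilde T_1<\cdots<\widetilde T_{\widetilde m}$. We set
$\widetilde T_0=1$ and $\widetilde T_{\widetilde m+1}=T+1$, and write $\widetilde\Sigma_j$
for the value of $\widetilde\Theta$ on the block
$\{\widetilde T_{j-1},\ldots,\widetilde T_j-1\}$. The symbols $\widehat m$, $\widehat T_j$
and $\widehat\Sigma_j$ have the same meaning for $\widehat\Theta$.

\section{Asymptotic properties}\label{sec:asymptotic}

Put $\Ic_j^*=|\Bc_j^*|$ and $\Ic_{\min}=\min_j\Ic_j^*$. Let $\eta_{\min}$ and
$\eta_{\max}$ be the smallest and largest of the jumps $\|\Sigma_{j+1}^*-\Sigma_j^*\|_F$,
with $\eta_{\min}=\infty$ and $\eta_{\max}=0$ if $m^*=0$. For $k\ge1$, let $\alpha(k)$ be
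the supremum of $|\Pb(A\cap B)-\Pb(A)\Pb(B)|$ over all dates $s$ and all events
$A\in\sigma(X_t:t\le s)$ and $B\in\sigma(X_t:t\ge s+k)$.\footnote{LP display this
coefficient for $s=0$ only, which taken literally would not restrict the dependence within
the sample. The supremum over $s$ is the usual definition for non-stationary sequences, and
it is the one required by the Bernstein inequality that they apply.} We set $\alpha(0)=1$.
The assumptions of LP follow, with their numbering. The constants in them do not depend
on $T$.

\begin{assumption}\label{as:dgp}
(i) $\alpha(k)\le c_\alpha\rho^k$ for all $k\ge1$, where $c_\alpha>0$ and $0<\rho<1$.
(ii) $\Pb(|Y_{uv,t}|>x)\le g(x):=\exp(1-(x/b)^\gamma)$ for all $u,v,t$ and $x>0$, where
$b,\gamma>0$.
\end{assumption}

\begin{assumption}\label{as:eig}
The eigenvalues of all the $\Sigma_j^*$ lie in an interval
$[\underline\mu,\overline\mu]\subset(0,\infty)$.
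\end{assumption}

\begin{assumption}\label{as:rates}
For a positive sequence $\delta_T\downarrow0$:
\begin{itemize}
\item[(i)] $T\delta_T\ge c_v\log(pT)^{(2+\gamma)/\gamma}$, where $c_v>0$;
\item[(ii)] $m^*=O(\log T)$ and $T\delta_T=o(\Ic_{\min})$;
\item[(iii)] $\eta_{\max}=O(1)$ and
$p\sqrt{\log(pT)/(T\delta_T)}=o(\min(1,\eta_{\min}))$;
\item[(iv)] $\lambda=o(\eta_{\min}\delta_T)$;
\item[(v)] $T\delta_T=O(\Ic_{\min}^{1/2})$ and, with
$\alpha_{p,T}=p\sqrt{\log(pT)/\Ic_{\min}}$,
\[
\frac{Tm^*}{\Ic_{\min}\eta_{\min}^2}
\Big(\alpha_{p,T}^2+(1+\alpha_{p,T})\,p\sqrt{\log(pT)/T}\Big)\to0.
\]
\end{itemize}
\end{assumption}

Our theorems do not need Assumption~\ref{as:rates}(i) or (v), which are listed for
comparison. The bound on $\eta_{\max}$ is not used either, and Assumption~\ref{as:eig}
serves only to ensure that $\Sigma_j^*\succ0$.

\subsection{Non-adaptive case}

Theorem 3.1 of LP asserts that, under Assumptions~\ref{as:dgp}, \ref{as:eig} and
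\ref{as:rates}(i)--(iv), and when $\widetilde m=m^*$,
\begin{equation}\label{eq:LP}
\Pb\Big(\max_{j}|\widetilde T_j-T_j^*|\le T\delta_T\Big)\to1,\qquad
\|\widetilde\Sigma_j-\Sigma_j^*\|_F
=O_p\bigg(\frac{\lambda T}{\Ic_j^*}+\frac{T\delta_T}{\Ic_j^*}
+p\sqrt{\frac{\log(pT)}{\Ic_j^*}}\bigg).
\end{equation}
We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dgp}, \ref{as:eig} and \ref{as:rates}(ii)--(iv) hold. There are
events $\Ec_T$ with $\Pb(\Ec_T)\to1$ and random variables $R_T=O_p(p\sqrt{m^*+1})$ such
that the following holds on $\Ec_T$.
\begin{itemize}
\item[(i)] Every true change point is within $T\delta_T$ of an estimated one, and
$\widetilde m\ge m^*$. If $\widetilde m=m^*$, then
$|\widetilde T_j-T_j^*|\le T\delta_T$ for all $j=1,\ldots,m^*$.
\item[(ii)] If $\widetilde m=m^*$, then for all $j=1,\ldots,m^*+1$,
\[
\|\widetilde\Sigma_j-\Sigma_j^*\|_F\le
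\frac{8\lambda T}{\Ic_j^*}+\frac{3R_T}{\sqrt{\Ic_j^*}}.
\]
\end{itemize}
\end{theorem}

Since $m^*+1=O(\log(pT))$, this gives \eqref{eq:LP}, uniformly in $j$ and without the term
$T\delta_T/\Ic_j^*$. As in the proof of LP, what is controlled is the probability that
$\widetilde m=m^*$ and a conclusion fails. Thus \eqref{eq:LP} holds unconditionally if
$\Pb(\widetilde m=m^*)\to1$, and conditionally on $\widetilde m=m^*$ whenever this event
has probability bounded away from zero.

Point (i) also contains two further results of LP. Their Theorem 3.2 is its first claim,
under the additional requirement $m^*\le\widetilde m\le C\log T$. Their Theorem 3.3 is
$\Pb(\widetilde m<m^*)\to0$, under the additional Assumption~\ref{as:rates}(v).

\subsection{Adaptive case}

By \eqref{eq:weights}, the adaptive weights always satisfy
\[
w_{uv,t}\le\kappa_1:=\lambda_1a_T^{-\mu_1},\qquad w_t\le\kappa_2:=\lambda_2a_T^{-\mu_2}.
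\]
No other property of the first-stage estimator is needed.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:dgp}, \ref{as:eig} and \ref{as:rates}(ii)--(iii) hold, and suppose
that
\begin{equation}\label{eq:kappa}
\kappa_2=o(\eta_{\min}\delta_T),\qquad \kappa_1Tp=o(\eta_{\min}).
\end{equation}
Then the conclusions of Theorem~\ref{thm:main} hold for $\widehat\Theta$, with the bound
in (ii) replaced by
\[
\|\widehat\Sigma_j-\Sigma_j^*\|_F\le
\frac{8\kappa_2T}{\Ic_j^*}+2\kappa_1Tp+\frac{3R_T}{\sqrt{\Ic_j^*}}.
\]
\end{theorem}

LP state their adaptive results with
$\kappa_i'=\lambda_i\max(\alpha_{p,T},a_T)^{-\mu_i}$ in place of $\kappa_i$, under the
following condition.

\begin{assumption}\label{as:adaptive}
$\kappa_2'=o(\eta_{\min}\delta_T)$ and $\kappa_1'Tp=o(\eta_{\min})$.
\end{assumption}

Their Theorem 3.4 claims, under Assumptions~\ref{as:dgp}--\ref{as:adaptive} and when
$\widehat m=m^*$, that \eqref{eq:LP} holds for $\widehat\Theta$ with $\lambda T/\Ic_j^*$
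replaced by $\kappa_2'T/\Ic_j^*+\kappa_1'Tp(1+T\delta_T/\Ic_j^*)$. Their Theorems 3.5 and
3.6 are the adaptive versions of their Theorems 3.2 and 3.3. If $\alpha_{p,T}=O(a_T)$, as
for the choice $a_T=\alpha_{p,T}$ that they discuss, then $\kappa_i$ and $\kappa_i'$ have
the same order. Theorem~\ref{thm:adaptive} then implies all three results.

For smaller floors the weights need not be $O(\kappa_i')$, although the proofs of LP use
such a bound. The next result shows that the statement itself can then fail.

\begin{proposition}\label{prop:example}
There is a model with $p=3$, $m^*=1$, $T_1^*=T/2+1$ and $a_T=T^{-1/2}$, where $T$ runs
through the multiples of $6$, that satisfies Assumptions~\ref{as:dgp}--\ref{as:adaptive}
and has the following property. For all large $T$, with probability one, both estimators
exist and
\[
\widehat m=1,\qquad \widehat T_1=T-5,\qquad \|\widehat\Sigma_1-\Sigma_1^*\|_F=4/3.
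\]
\end{proposition}

In this model the rate claimed by LP tends to zero. Hence both parts of their Theorem 3.4,
and their Theorem 3.5, require a restriction on the floor or a condition such as
\eqref{eq:kappa}.

\section{Concluding remarks}

We have derived the consistency theorem of LP from a comparison of two paths and a
variance bound. Two extensions need no change in the proofs. First, the cone
$\{\Theta_t\succ0\}$ may be replaced by any set containing all the $\Sigma_j^*$. This
includes the closed set $\{\Theta_t\succeq\epsilon I_p\}$ with
$\epsilon\le\underline\mu$, which LP use in computations and on which a minimizer always
exists. Second, Assumption~\ref{as:dgp} enters only through the finiteness of
$\sum_k\alpha(k)^{1/3}$ and $\int_0^\infty g(x)^{1/3}dx$. Both theorems therefore remain
true under the polynomial bounds $\alpha(k)\le Ck^{-r}$ and $g(x)=C(1+x)^{-r}$ with $r>3$.

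\appendix

\section{Intermediary results}\label{app:lemmas}

For an interval $J$, define the normalized noise
\[
N(J)=|J|^{-1/2}\Big\|\sum_{t\in J}(Y_t-\Eb[Y_t])\Big\|_F.
\]

\begin{lemma}\label{lem:insert}
Let $\Theta$ minimize \eqref{eq:crit} for weights that satisfy $0\le w_{uv,t}\le\kappa_1$
and $0\le w_t\le\kappa_2$, for some numbers $\kappa_1,\kappa_2$. Suppose that
$\Sigma_j^*\succ0$ and that $\Theta$ has a constant value $A$ on an interval
$J\subset\Bc_j^*$. Then
\[
\|A-\Sigma_j^*\|_F\le\frac{2N(J)}{\sqrt{|J|}}+\frac{4\kappa_2T}{|J|}+2\kappa_1Tp.
\]
\end{lemma}

\begin{proof}
Let $d=\|A-\Sigma_j^*\|_F$, which we may assume positive. Replace $A$ by $\Sigma_j^*$ on
$J$ and keep the rest of the path. The new path is feasible. The loss decreases by
\[
\frac1{2T}\Big(|J|d^2-2\Big\langle A-\Sigma_j^*,\sum_{t\in J}(Y_t-\Sigma_j^*)\Big\rangle\Big)
\ \ge\ \frac{|J|d}{2T}\Big(d-\frac{2N(J)}{\sqrt{|J|}}\Big).
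\]
The fused penalty changes only at the two ends of $J$, so it increases by at most
$2\kappa_2d$. The entrywise penalty increases by at most $|J|\kappa_1pd$, by the triangle
and Cauchy--Schwarz inequalities. Since $\Theta$ is a minimizer, the decrease of the loss
is at most $2\kappa_2d+|J|\kappa_1pd$. Dividing by $|J|d/(2T)$ gives the claim.
\end{proof}

The second lemma is the classical variance bound for mixing sequences. For completeness we
derive it from Hoeffding's covariance identity, in the manner of \citet{Rio}.

\begin{lemma}\label{lem:variance}
Under Assumption~\ref{as:dgp}, $\Eb[N(J)^2]\le Vp^2$ for every non-random interval $J$,
where $V$ depends only on $c_\alpha,\rho,b,\gamma$.
\end{lemma}

\begin{proof}
Let $U=Y_{uv,s}$ and $U'=Y_{uv,t}$, both square integrable. From
$U=\int_\Rb(\1\{U>x\}-\1\{x<0\})\,dx$ and Fubini's theorem,
\[
\Cov(U,U')=\iint_{\Rb^2}\Cov(\1\{U>x\},\1\{U'>y\})\,dx\,dy.
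\]
In absolute value, the integrand is at most $\alpha(|t-s|)$. For $x,y\ne0$ it is also at
most $\min(\Pb(U>x),\Pb(U\le x))\le g(|x|)$, and likewise at most $g(|y|)$. The geometric
mean of these three bounds gives
\[
|\Cov(U,U')|\le K^2\alpha(|t-s|)^{1/3},\qquad K=\int_\Rb g(|x|)^{1/3}dx<\infty.
\]
Hence $\Var(\sum_{t\in J}Y_{uv,t})\le2K^2|J|\sum_{k\ge0}\alpha(k)^{1/3}\le V|J|$. It
remains to sum over the $p^2$ entries.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $n=\lceil T\delta_T\rceil$. Assumption~\ref{as:rates}(ii)--(iii) gives
$T\delta_T\to\infty$ and $n=o(\Ic_{\min})$, so we may take $T$ large enough that
$4n\le\Ic_{\min}$. Cut each regime $\Bc_j^*$ into its \emph{head} (the first $n$ dates),
its \emph{tail} (the last $n$ dates) and its \emph{core} (the remaining dates, of which
there are at least $\Ic_j^*/2$).

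Let $R_T=(\sum_JN(J)^2)^{1/2}$, where $J$ runs over these $3(m^*+1)$ non-random intervals.
By Lemma~\ref{lem:variance}, $\Eb[R_T^2]\le3Vp^2(m^*+1)$, so $R_T=O_p(p\sqrt{m^*+1})$ by
Markov's inequality. Apply Lemma~\ref{lem:insert} with $\kappa_1=0$ and
$\kappa_2=\lambda$. If $J$ is the head, core or tail of $\Bc_j^*$ and the estimator has a
constant value $A$ on $J$, then
\begin{equation}\label{eq:key}
\|A-\Sigma_j^*\|_F\le\varepsilon(|J|),\qquad\text{where}\quad
\varepsilon(\ell)=\frac{2R_T}{\sqrt\ell}+\frac{4\lambda T}{\ell}.
\end{equation}
Define $\Ec_T=\{2\varepsilon(n)<\eta_{\min}\}$. By Assumption~\ref{as:rates}(ii)--(iv),
\[
\frac{\varepsilon(n)}{\eta_{\min}}
\le O_p\bigg(\frac{p\sqrt{\log T}}{\eta_{\min}\sqrt{T\delta_T}}\bigg)
+\frac{4\lambda}{\eta_{\min}\delta_T}=o_p(1),
\]
so $\Pb(\Ec_T)\to1$. The rest of the proof is deterministic and takes place on $\Ec_T$.

\medskip
\noindent\textbf{\emph{Proof of point (i).}}
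The estimator cannot be constant on the union of the tail of $\Bc_j^*$ and the head of
$\Bc_{j+1}^*$. Indeed, if $A$ were its value there, \eqref{eq:key} would give
\[
\eta_{\min}\le\|A-\Sigma_j^*\|_F+\|A-\Sigma_{j+1}^*\|_F\le2\varepsilon(n)<\eta_{\min}.
\]
So each window $W_j=\{t:|t-T_j^*|\le n-1\}$, $j=1,\ldots,m^*$, contains an estimated change
point, and $n-1<T\delta_T$. The windows are disjoint, so $\widetilde m\ge m^*$. If
$\widetilde m=m^*$, each window contains exactly one estimated change point and there is
none elsewhere. As the windows are in increasing order, $\widetilde T_j\in W_j$ for
every $j$.

\medskip
\noindent\textbf{\emph{Proof of point (ii).}}
If $\widetilde m=m^*$, we now have $|\widetilde T_j-T_j^*|<n$ for $j=0,\ldots,m^*+1$. The
core of $\Bc_j^*$ therefore lies in $\{\widetilde T_{j-1},\ldots,\widetilde T_j-1\}$, where
the estimator equals $\widetilde\Sigma_j$. Since $\varepsilon$ is non-increasing,
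\eqref{eq:key} gives $\|\widetilde\Sigma_j-\Sigma_j^*\|_F\le\varepsilon(\Ic_j^*/2)$. This
implies the stated bound because $2\sqrt2<3$.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Keep $n$, the intervals and $R_T$ as above. By Lemma~\ref{lem:insert}, the inequality in
\eqref{eq:key} holds for $\widehat\Theta$ with
\[
\varepsilon(\ell)=\frac{2R_T}{\sqrt\ell}+\frac{4\kappa_2T}{\ell}+2\kappa_1Tp.
\]
Condition \eqref{eq:kappa} again yields $\varepsilon(n)/\eta_{\min}=o_p(1)$. The proofs of
points (i) and (ii) use only \eqref{eq:key}, so they apply unchanged.\qed

\subsection{Proof of Proposition~\ref{prop:example}}

\noindent\textbf{\emph{The model.}}
Put $\tau=T-5$ and split $\{1,\ldots,\tau-1\}$ into consecutive triples. On each triple we
observe three vectors, in uniformly random order and with independent fair signs. These
vectors are
\begin{align*}
&(1,\sqrt2,0)^\top,\ (\sqrt2,1,0)^\top,\ \sqrt3e_3
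&&\text{for the triples in }\{1,\ldots,T/2\},\\
&\sqrt3e_1,\ \sqrt3e_2,\ \sqrt3e_3&&\text{for the later triples.}
\end{align*}
The last six observations $X_\tau,\ldots,X_T$ all equal one vector $S$, uniform on
$\{-1,1\}^3$. The triples and $S$ are independent. Then
\[
\Sigma_1^*=I_3+\tfrac{2\sqrt2}3(e_1e_2^\top+e_2e_1^\top),\qquad\Sigma_2^*=I_3,\qquad
\eta_{\min}=\eta_{\max}=4/3,\qquad\Ic_{\min}=T/2.
\]
The observations are centered and bounded, $\alpha(k)=0$ for $k\ge6$, and $2\sqrt2/3<1$.
So Assumptions~\ref{as:dgp} and \ref{as:eig} hold. Take
\[
\delta_T=a_T=T^{-1/2},\quad\mu_1=\mu_2=1,\quad\lambda=T^{-2},\quad
\lambda_1=45\,T^{-3/2},\quad\lambda_2=45\,T^{-1}.
\]
Here $\alpha_{p,T}$ has order $\sqrt{\log T/T}$, and Assumption~\ref{as:rates} follows by
substitution. Both $\kappa_2'/\delta_T$ and $\kappa_1'Tp$ have order $(\log T)^{-1/2}$, so
Assumption~\ref{as:adaptive} holds. Every $X_t$ has squared length $3$, whence
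\begin{equation}\label{eq:norms}
\|Y_t-I_3\|_F=\sqrt6,\qquad\|Y_t-Y_{t-1}\|_F\le\sqrt{18},\qquad
\|Y_\tau-Y_{\tau-1}\|_F=\sqrt{12}.
\end{equation}
Below, $T$ is large and all limits are uniform over the outcomes.

\medskip
\noindent\textbf{\emph{Optimality conditions.}}
Over all paths of symmetric matrices, the criterion \eqref{eq:crit} is strongly convex and
has a unique minimizer. Taking the subdifferential of $T\Gb$, a path $\Theta$ is this
minimizer if and only if there are symmetric matrices $Z_t,G_t$ such that
\begin{equation}\label{eq:kkt}
Z_1=Z_{T+1}=0,\qquad Z_{t+1}=Z_t+\Theta_t-Y_t+G_t\quad(1\le t\le T),
\end{equation}
and the following two conditions hold.
\begin{itemize}
\item[(a)] $\|Z_t\|_F\le Tw_t$ for $2\le t\le T$, and
$Z_t=Tw_t(\Theta_t-\Theta_{t-1})/\|\Theta_t-\Theta_{t-1}\|_F$ at each change point.
\item[(b)] $G_t$ has zero diagonal. For $u\ne v$, $|G_{uv,t}|\le Tw_{uv,t}$, and
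$G_{uv,t}=Tw_{uv,t}\sgn(\Theta_{uv,t})$ if $\Theta_{uv,t}\ne0$.
\end{itemize}
If this minimizer is positive definite at every date, it is also the unique solution of
the constrained problem.

\medskip
\noindent\textbf{\emph{The first stage.}}
Let $\Theta$ be the unconstrained minimizer for the non-adaptive weights, so that $G_t=0$.
We show that $\Theta_t\succ0$ by a minimum principle; see \citet[Lemma 2.3]{DK} for a
scalar analogue. Sum \eqref{eq:kkt} over a maximal interval $B$ on which $\Theta$ has a
constant value $A$. By (a),
\[
\sum_{t\in B}(A-Y_t)=\sum_{A'}\frac{\lambda T}{\|A'-A\|_F}(A'-A),
\]
where $A'$ runs over the values on the blocks adjacent to $B$. Suppose that
$\min_tx^\top\Theta_tx\le0$ for some $x\ne0$, and let $B$ be a block attaining this
minimum. Evaluated at $x$ as quadratic forms, all terms on the left are non-positive and
all terms on the right are non-negative, so they all vanish. Thus $x^\top X_t=0$ on $B$,
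and the adjacent blocks also attain the minimum. Repeating the argument gives
$x^\top X_t=0$ for all $t$, which is impossible since $X_1,X_2,X_3$ span $\Rb^3$.

Hence $\widetilde\Theta=\Theta$, and \eqref{eq:kkt} with (a) gives
$\|\widetilde\Theta_t-Y_t\|_F\le2\lambda T=2/T$. By \eqref{eq:weights} and
\eqref{eq:norms}, the adaptive weights then satisfy
\begin{equation}\label{eq:exweights}
\begin{gathered}
Tw_t\ge9\ \text{ for all }t\ge2,\qquad Tw_\tau\to45/\sqrt{12},\qquad
Tw_t=45\sqrt T\ \text{ for }t>\tau,\\
Tw_{uv,t}=45\ \text{ if $Y_t$ is diagonal},\qquad Tw_{uv,t}\to0\ \text{ for }t\ge\tau.
\end{gathered}
\end{equation}

\medskip
\noindent\textbf{\emph{The second stage.}}
For $t\ge\tau$, let $G_t$ have zero diagonal and off-diagonal entries $Tw_{uv,t}S_uS_v$.
Put
\[
M=SS^\top-I_3-\frac16\sum_{t=\tau}^TG_t=SS^\top-I_3+o(1),\qquad
q=\frac{Tw_\tau}{6\|M\|_F}\to\frac5{4\sqrt2}<1.
\]
We claim that $\widehat\Theta$ is the path equal to $I_3$ for $t<\tau$ and to
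$I_3+(1-q)M$ for $t\ge\tau$. The latter matrix is $qI_3+(1-q)SS^\top+o(1)$. It is therefore
positive definite and its off-diagonal entries have signs $S_uS_v$, so (b) holds for
$t\ge\tau$.

For $t<\tau$, set $G_t=3(\Sigma_1^*-I_3)$ at the dates $t\le T/2$ with
$X_t=\pm\sqrt3e_3$, set $G_{\tau-1}=6qM$, and set $G_t=0$ otherwise. The non-zero matrices
here have zero diagonal, have entries smaller than $45$ in absolute value, and occur at
dates where $Y_t$ is diagonal. So (b) holds at these dates too, by \eqref{eq:exweights}.

Define $Z_t$ by the recursion in \eqref{eq:kkt}, starting from $Z_1=0$. The $Y_t$ of a
triple in regime $j$ sum to $3\Sigma_j^*$. Hence $Z_t$ returns to zero after every triple
but the last, after which
\[
Z_\tau=6qM=Tw_\tau M/\|M\|_F,
\]
as (a) requires at the change point. For $t<\tau$, $Z_t$ is the sum of at most the first
two increments of one triple, so $\|Z_t\|_F\le2\sqrt6+4<9\le Tw_t$. For $t>\tau$, $Z_t$
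stays bounded while $Tw_t\to\infty$. Finally,
$Z_{T+1}=6qM+6(1-q)M-6M=0$. All the optimality conditions hold, which proves the claim.

Thus $\widehat m=1$, $\widehat T_1=\tau=T-5$ and
$\|\widehat\Sigma_1-\Sigma_1^*\|_F=\|I_3-\Sigma_1^*\|_F=4/3$.\qed

\end{document}
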